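# Depth Raises the Input Dimension at Which Singularities Become Harmless: A Sharp Threshold for Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear network with $M$ outputs, $N\ge M$ inputs and hidden layers of at least $M$ units is a singular parameterization of regular linear regression. We compare the Bayes generalization errors of the two models when the weights, inputs and noise are standard Gaussian and the true matrix is $\Theta/\sqrt n$, where $n$ is the sample size. Two results are proved. (1) For all depths and all such widths, the leading coefficient of the error is the risk of an explicit generalized Bayes estimator. (2) A network of depth $L$ whose hidden layers have $M$ units is, to leading order, no worse than the regular model for every $\Theta$ when $N$ is above

$$(1+o(1))\,\frac{M\log\min(L,M)}{1-\log 2}\qquad(\min(L,M)\to\infty),$$

and is worse for some $\Theta$ when $N$ is below a threshold of the same asymptotic size. For general widths, $\min(L,M)$ is replaced by an explicit effective depth.

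## 1 Introduction

Layered learning machines have parameters at which the Fisher information matrix is degenerate. When the true distribution lies on these singularities, the Bayes generalization error is governed by a pole of a zeta function, and it can be much smaller than that of a regular model [15]. For linear networks this pole was found by Aoyagi and Watanabe [2] for one hidden layer and by Aoyagi [1] for any depth. Lehalleur and Rimányi [9] identified it with half of a codimension, and Tian [14] refined the asymptotics under Gaussian priors. At the zero function, an added layer can only reduce the coefficient of the error.

Watanabe and Amari [16] asked whether such a gain has to be paid for near the singularities. They placed the true function at distance of order $n^{-1/2}$ from zero, in a machine with one hidden unit and one output. From a numerical evaluation and an asymptotic expansion, they found that the machine is better than the regular model for all true parameters once it has four inputs. They proposed this as a first step toward explaining why hierarchical structures are useful.

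To our knowledge, their question has not been answered for exact Bayes learning with many inputs and many outputs. Nakajima and Watanabe [12] studied the variational approximation with one hidden layer. Coulson and Wells [4] studied minimaxity of network priors at a single fixed input, where the prior is a mixture over a scalar variance. For a normal mean matrix, Matsuda and Komaki [10] obtained minimax rules from a superharmonic prior. The priors induced by deep networks are in general not superharmonic.

In this paper we answer the question, under the scaling of [16], for Gaussian linear networks without a bottleneck. We define an effective depth $D\le\min(L,M)$ and prove that for every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following two properties.

1. If $N\ge C_\varepsilon M$ and $(1-\log2)N\ge(1+\varepsilon)M\log D$, then the coefficient of the error is at most that of the regular model for every $\Theta$ (Theorem 3).
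2. If $D\ge C_\varepsilon$ and $(1-\log2)N\le(1-\varepsilon)M\log D$, then it is larger for some $\Theta$ (Theorem 4).

In particular, no fixed number of inputs per output is enough for all networks. The effect cannot be seen with a single output, because then $D\le1$.

## 2 A Deep Singular Model

Let $L\ge2$, $H_0=N$, $H_L=M$, and $H_l\ge M$ for all $l$. The learning problem is

$$\text{Learner}:\quad \mathbf y=W\mathbf x+\epsilon,\qquad W=W_L\cdots W_1,\quad W_l\in R^{H_l\times H_{l-1}},$$

$$\text{True}:\quad \mathbf y=n^{-1/2}\,\Theta\,\mathbf x+\epsilon,\qquad\Theta\in R^{M\times N},$$

where $\mathbf x$ and $\epsilon$ are independent standard Gaussian vectors. A priori all weights are independent standard Gaussian variables. The generalization error $G(n)$ is the expected Kullback distance from the true conditional distribution to the Bayes predictive distribution based on $n$ samples. The network and $\Theta$ are fixed as $n\to\infty$.

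We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $E_O$ for the average over the orthogonal group. Logarithms are natural, and $\log_+=\max(\log,0)$.

To each $l=0,\dots,L-1$ attach the *levels* $H_l-M+1,\ H_l-M+2,\dots$. Pool the levels of all layers with multiplicity, and let $\alpha_1\le\dots\le\alpha_M$ be the $M$ smallest. Put

$$\kappa=\sum_{k=1}^M\alpha_k+\frac{M(M-1)}2,\qquad D=\frac M{\alpha_M}.$$

We call $D$ the *effective depth*. Since $\alpha_M\ge\lceil M/L\rceil$, we have $D\le\min(L,M)$. If all hidden layers have $M$ units, then $\alpha_M\le\lceil M/(L-1)\rceil$, and so $D\ge\min(L,M)/4$.

For a positive definite $M\times M$ matrix $\Sigma$, let $\det_k\Sigma$ be its leading $k\times k$ minor, and let $d_k=\det_k/\det_{k-1}$. Define

$$\psi(\Sigma)=E_O\prod_{k=1}^M d_k(O\Sigma O^T)^{s_k},\qquad s_k=\frac{\alpha_k+k-M-2}2 .$$

This is a spherical function [5]. The measure $\psi(\Sigma)d\Sigma$ is homogeneous of degree $\kappa/2$.

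For orthogonally invariant laws of independent positive definite matrices $A$ and $B$, their convolution $*$ is the law of $A^{1/2}BA^{1/2}$. It is associative. It is also commutative, since $AB$ and $BA$ have the same eigenvalues. Let $\nu_\alpha$ be the law of $I-zz^T$, where $z$ has density proportional to $(1-|z|^2)^{\alpha/2-1}$ on the unit ball of $R^M$. The following facts are essentially classical [5][11].

**Lemma 1** *Let $\alpha_1,\dots,\alpha_M$ be any positive numbers, in any order.*

*(i) $E_O\,\psi(BOAO^TB^T)=\psi(BB^T)\psi(A)$ for invertible $B$.*

*(ii) The derivative of $\log\psi$ with respect to the logarithm of an eigenvalue lies between $\min_k s_k$ and $\max_k s_k$.*

*(iii) For $\gamma\ge0$, with $\beta(\gamma)=\prod_k\mathrm B(\frac12,\frac{\alpha_k+\gamma}2)$,*

$$\int_{ww^T\prec\Sigma}\psi(\Sigma-ww^T)\det(\Sigma-ww^T)^{\gamma/2}\,dw=\beta(\gamma)\,\psi(\Sigma)(\det\Sigma)^{(\gamma+1)/2}.$$

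*(iv) If $A$ is Wishart with $h$ degrees of freedom and $\max_k\alpha_k<h-M+1$, then $E[\psi(A^{-1})(\det A)^{-(M+1)/2}]<\infty$.*

*(v) The law $\nu_{\alpha_1}*\dots*\nu_{\alpha_M}$ has density proportional to $\psi(A)\det(I-A)^{-1/2}$ on $0\prec A\prec I$. Hence $\psi$ is integrable on bounded sets and does not depend on the order of the $\alpha_k$.*

**Proof of Lemma 1.** (i) For lower triangular $T$ we have $d_k(TAT^T)=T_{kk}^2d_k(A)$. Write $O'B$ as a lower triangular matrix times an orthogonal matrix, and average over $O$ and then over $O'$.

(ii) Every $d_k$ is increasing in the positive definite order, and $\prod_k d_k=\det$.

(iii) By (i) we may take $\Sigma=I$. Substitute $w_k=x_k(1-w_1^2-\dots-w_{k-1}^2)^{1/2}$. Then $d_k(I-ww^T)=1-x_k^2$, and the Jacobian is $\prod_k(1-x_k^2)^{(M-k)/2}$. The integral factorizes into beta integrals.

(iv) By the Bartlett decomposition, the variables $1/d_k(A^{-1})$ are independent and $\chi^2_{h-M+k}$. We need their moments of order $-(\alpha_k+k-1)/2$, which are finite.

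(v) Put $\Sigma_0=I$ and $\Sigma_k=\Sigma_{k-1}-w_kw_k^T$, where $w_k=\Sigma_{k-1}^{1/2}z_k$. Given the past, $w_k$ has density proportional to $(\det\Sigma_{k-1})^{-1/2}(\det\Sigma_k/\det\Sigma_{k-1})^{\alpha_k/2-1}$. For the square matrix $w=(w_1,\dots,w_M)$ we have $\det\Sigma_k=\det_k(I-w^Tw)$. So $w$ has density proportional to $\prod_kd_k(I-w^Tw)^{s_k}$. Now write $w=(I-A)^{1/2}O$ with $A=\Sigma_M$. Then $I-w^Tw=O^TAO$ and $dw\propto\det(I-A)^{-1/2}dA\,dO$. (**End of Proof**: Lemma 1).

On $R^{M\times N}$ define

$$\pi(U)=\psi(UU^T)\det(UU^T)^{-(N-M-1)/2}=E_O\prod_{k=1}^Md_k(OUU^TO^T)^{-(N+1-\alpha_k-k)/2},\tag{1}$$

$$m(X)=\int e^{-|X-U|^2/2}\pi(U)\,dU,\qquad \hat U(X)=X+\nabla\log m(X).$$

Thus $\hat U$ is the posterior mean under the improper prior $\pi$.

**Theorem 1** *Let $g$ be a standard Gaussian $M\times N$ matrix. Then*

$$G(n)=\frac{\lambda(\Theta)}{2n}+o\Big(\frac1n\Big),\qquad\lambda(\Theta)=E_g|\hat U(\Theta+g)-\Theta|^2,$$

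*and $\lambda(0)=\kappa$.*

**Proof of Theorem 1.** *Step 1: the rescaled prior has a limit.* We use the following consequence of the theorems of Bernstein [3] and Kashiwara [8]. If $F\ge0$ and $P$ are polynomials of a Gaussian vector, then $E[PF^z]$ extends meromorphically in $z$, with rational poles and polynomial growth in vertical strips. By Mellin inversion, $E[Pe^{-tF}]$ has an asymptotic expansion in terms $t^{-a}(\log t)^k$ as $t\to\infty$.

The function $Z(t)=Ee^{-t|W|^2}$ is bounded below by a power of $t$. Hence $Z(t)\sim c\,t^{-a}(\log t)^k$ for some $c,a>0$ and integer $k\ge0$. Let $\mu_t$ be the law of $\Sigma=tWW^T$, reweighted by $e^{-\operatorname{tr}\Sigma}/Z(t)$. Then $\int e^{\operatorname{tr}\Sigma/2}d\mu_t=Z(t/2)/Z(t)$ is bounded. Each moment of $\mu_t$ is a bounded ratio of two expansions, so it converges. Therefore $\mu_t$ converges weakly to a probability measure $\mu$.

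*Step 2: the limit is proportional to $e^{-\operatorname{tr}\Sigma}\psi(\Sigma)d\Sigma$.* Let $\mathcal W_h$ be the Wishart law with $h$ degrees of freedom. Successive polar decompositions show that $WW^T$ has law $\mathcal W_{H_{L-1}}*\dots*\mathcal W_{H_0}$. Deleting one column of a Gaussian $M\times(h+1)$ matrix shows that $\mathcal W_h=\mathcal W_{h+1}*\nu_{h-M+1}$. Splitting off the $M$ smallest levels in this way gives

$$WW^T\overset{d}{=}\Gamma^{1/2}A\,\Gamma^{1/2}.$$

Here $A$ has the density in Lemma 1(v). The matrix $\Gamma$ is independent of $A$, and its law is a convolution of laws $\mathcal W_h$ with $h-M+1\ge\alpha_M$.

Let $\Psi=fe^{-\operatorname{tr}}$, where $f$ is continuous and $1\le f\le2$. For small $\eta>0$ put

$$z=\frac\kappa2-\eta,\qquad\Psi_z(\Sigma)=\int_0^\infty t^{z-1}\Psi(t\Sigma)\,dt .$$

This function is homogeneous of degree $-z$ and comparable to $(\operatorname{tr}\Sigma)^{-z}$. Define

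$$J(f)=E\Psi_z(WW^T),\qquad J_0(f)=E\int_{\|A\|<1}\Psi_z(\Gamma^{1/2}A\Gamma^{1/2})\psi(A)\,dA .$$

By homogeneity,

$$\eta J_0(f)=E\int\Psi(\Gamma^{1/2}A\Gamma^{1/2})\|A\|^{-\eta}\psi(A)\,dA .$$

Substitute $\Sigma=\Gamma^{1/2}A\Gamma^{1/2}$, so that $\|\Gamma^{-1}\|/\|\Sigma^{-1}\|\le\|A\|\le\|\Gamma^{-1}\|\|\Sigma\|$. Lemma 1(i) gives

$$u_\eta\int\Psi\|\Sigma\|^{-\eta}\psi\,d\Sigma\ \le\ \eta J_0(f)\ \le\ u_\eta\int\Psi\|\Sigma^{-1}\|^{\eta}\psi\,d\Sigma,$$

where $u_\eta=E[\psi(\Gamma^{-1})(\det\Gamma)^{-(M+1)/2}\|\Gamma^{-1}\|^{-\eta}]$.

We have $\|\Gamma^{-1}\|^{-\eta}\le(\det\Gamma)^{\eta/M}$. So $u_\eta<\infty$, by Lemma 1(i) and (iv) applied to the numbers $\alpha_k-2\eta/M$. Also $u_\eta$ stays away from zero as $\eta\to0$. Both integrals tend to $\int\Psi\psi$ by dominated convergence, because $\psi\det^{-\eta}$ is integrable on bounded sets for $\eta<1/2$. Consequently $J_0(f)$ is finite, tends to infinity, and

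$$J_0(f)/J_0(1)\to\int\Psi\psi\,d\Sigma\Big/\int e^{-\operatorname{tr}\Sigma}\psi\,d\Sigma .$$

Up to a normalizing constant, $J$ differs from $J_0$ only by the factor $\det(I-A)^{-1/2}$. On the region $\|A\|<\delta$ this factor is $1+O(\delta)$, and the region contributes $\delta^\eta J_0$ to $J_0$. On the remaining region, replace each eigenvalue $\sigma$ of $A$ by $\sigma'=2-2\sqrt{1-\sigma}\in[\sigma,2\sigma]$. This absorbs the factor into $d\sigma'$. It does not decrease the Vandermonde product, and it changes $\psi$ and $\Psi_z$ by bounded factors. So the remaining region contributes at most $C(2^\eta-\delta^\eta)J_0=o(J_0)$ to $J$. Letting $\eta\to0$ and then $\delta\to0$, we find that $J(f)/J_0(f)$ tends to a positive constant independent of $f$.

On the other hand, $J(f)=\int_0^\infty t^{z-1}Z(t)\mu_t(f)\,dt$. Since this is finite for small $\eta>0$ and diverges as $\eta\to0$, we get $a=\kappa/2$ and $J(f)/J(1)\to\mu(f)$. This identifies $\mu$.

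*Step 3: the generalization error.* Let $\pi_n$ be the law of $U=\sqrt nW$ divided by $Z(n)$. It is invariant under right rotations. By Step 2, $e^{-|U|^2}\pi_n$ converges weakly to a multiple of $e^{-|U|^2}\pi(U)dU$. Moreover, for all $c>0$,

$$\int e^{-c|U|^2}d\pi_n=Z(cn)/Z(n)\le C(1+c^{-\kappa/2}).\tag{2}$$

With $\bar U=U-\Theta$, the posterior average $\langle\cdot\rangle$ has weight

$$\exp\big(\xi\cdot\bar U-\tfrac12\operatorname{tr}\bar UB\bar U^T\big)\,d\pi_n,\qquad \xi=\frac1{\sqrt n}\sum_i\epsilon_i\mathbf x_i^T,\quad B=\frac1n\sum_i\mathbf x_i\mathbf x_i^T .$$

Let $c=1/\|B^{-1}\|$. Bound the normalizing integral below by its part on $|\bar U|\le1$, and use (2). For large $n$,

$$\langle e^{c|\bar U|^2/8}\rangle\le C(1+c^{-\kappa/2})\exp\big(\|B\|/2+|\xi|+2|\xi|^2/c\big).$$

Hence, for any $\xi$ and any $B\succ0$, each moment of $\bar U$ is bounded by a polynomial in $|\xi|$, $\|B\|$ and $\|B^{-1}\|$. For our samples these three variables have moments of every order bounded as $n\to\infty$.

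For a new sample $(\mathbf x,\epsilon)$ we have $G(n)=E\,h(n^{-1/2})$, where

$$h(s)=-\log\big\langle\exp\big(s\,\epsilon\cdot\bar U\mathbf x-s^2|\bar U\mathbf x|^2/2\big)\big\rangle .$$

Apply the moment bound to $(\xi+s\epsilon\mathbf x^T,\ B+s^2\mathbf x\mathbf x^T)$. It shows that $E|h'''(s)|$ is bounded for $0\le s\le1$. Taylor expansion, followed by averaging over the new sample, gives $2nG(n)=E|\langle\bar U\rangle|^2+o(1)$. Since $(\xi,B)\to(g,I)$ in law, the convergence of $\pi_n$ and uniform integrability yield the formula for $\lambda(\Theta)$.

Finally, under the prior $\pi$, homogeneity gives $\langle|U|^2\rangle-X\cdot\hat U=\kappa$. Also $\operatorname{div}\hat U=\langle|U|^2\rangle-|\hat U|^2$. The identity $E[g\cdot\hat U(g)]=E\operatorname{div}\hat U(g)$ now gives $\lambda(0)=\kappa$. (**End of Proof**: Theorem 1).

The number $\kappa/2$ is the known learning coefficient at the zero function [1][9][14]. We now study the function $\lambda(\Theta)$ away from zero.

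## 3 The Effect of Depth

**Remark.** The regular model $\mathbf y=W\mathbf x+\epsilon$, with a smooth positive prior on $W$, has $G(n)=MN/(2n)+o(1/n)$. So $\lambda(\Theta)$ is to be compared with $MN$. From the definition of the levels, $\kappa<MN$ exactly when some hidden layer has fewer than $M+N-1$ units.

As in Step 3, the posterior moments under $\pi$ grow at most polynomially in $X$. Stein's identity [13] therefore gives

$$\lambda(\Theta)-MN=E_g\Big[\Big(2\frac{\Delta m}m-|\nabla\log m|^2\Big)(\Theta+g)\Big].\tag{3}$$

**Lemma 2** *(i) If $\alpha_M\le N-M$, then $\pi$ is proportional to the mixture, over $\psi(\Sigma)d\Sigma$, of the laws with independent $\mathcal N(0,\Sigma)$ columns.*

*(ii) In general there is an $r\le M$ such that $m(X)\propto E_O\,m'((OX)_r)$. Here $(\cdot)_r$ denotes the first $r$ rows, and $m'$ is defined like $m$, with $r$ rows and with the $r$ smallest levels of the hidden layers. These levels are among the $\alpha_k$ and are at most $N-r$. If $r=0$, then $m$ is constant.*

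**Proof of Lemma 2.** (i) In the mixture integral substitute $\Sigma=(UU^T)^{1/2}A^{-1}(UU^T)^{1/2}$. By Lemma 1(i), the result is a multiple of $\pi(U)$. The constant is finite by Lemma 1(iv) with $h=N$.

(ii) In selecting the $M$ smallest levels, break ties in favor of the input layer. Suppose that it supplies $M-r$ of them. Its first unused level is $N-r+1$, so the other selected levels are at most $N-r$. Reorder the levels so that position $k>r$ holds $N+1-k$. The exponents in (1) then vanish for $k>r$. (**End of Proof**: Lemma 2).

We first treat wide hidden layers, using the classical link between monotone mixing densities and superharmonic marginals [6][10].

**Theorem 2** *Suppose that every hidden layer has at least $M+1$ units, and that all but at most one have at least $2M$ units. Then $\lambda(\Theta)\le MN$ for all $N\ge M$ and all $\Theta$. The inequality is strict if $\kappa<MN$.*

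**Proof of Theorem 2.** For $i\le M$, the $i$-th smallest hidden level is at least $i+1$. Arrange the $r$ levels in Lemma 2(ii) in decreasing order. All exponents of the corresponding function $\psi'$ are then nonnegative, so $\psi'$ is increasing.

Let $p_\Sigma$ be the density of an $r\times N$ matrix with independent $\mathcal N(0,\Sigma)$ columns. The function

$$\int p_{\Sigma+sI}(X)\psi'(\Sigma)\,d\Sigma=\int_{\Sigma\succ sI}p_\Sigma(X)\psi'(\Sigma-sI)\,d\Sigma$$

solves the heat equation and is nonincreasing in $s$. At $s=1$ it is proportional to $m'$. Hence $\Delta m'\le0$, and so $\Delta m\le0$. Now use (3). If $\kappa<MN$, then $m$ is not constant and the inequality is strict. (**End of Proof**: Theorem 2).

When $\alpha_M\le N-M$, we use the notation

$$S=(I+\Sigma)^{-1},\qquad T=XX^T,\qquad Y=S^{1/2}TS^{1/2},\qquad\rho=\|Y\|.$$

From now on, $\langle\cdot\rangle$ denotes the posterior average over $\Sigma$, whose weight is $(\det S)^{N/2}e^{-\operatorname{tr}ST/2}\psi(\Sigma)d\Sigma$. Then

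$$\nabla\log m=-\langle S\rangle X,\qquad\Delta m/m=\langle\operatorname{tr}(STS-NS)\rangle .\tag{4}$$

The next lemma bounds the amount of signal that the posterior can leave unexplained, uniformly in the data.

**Lemma 3** *(i) If $\alpha_M\le N-M$ and $0<\delta\le1/8$, then for every $X$,*

$$\log\big\langle e^{(1-4\delta)\rho/4}\big\rangle\le\frac N2(\log2+2\delta)+\frac M2\log_+D+C_\delta M .$$

*(ii) For every network of Section 2 and every $X$, we have $\|\nabla\log m(X)\|^2\le C(N+M\log_+D)$, where $C$ is an absolute constant.*

**Proof of Lemma 3.** We first show that

$$\prod_k\max(1,M/\alpha_k)\le e^{2M+M\log_+D}.\tag{5}$$

For an integer $x$, the number of levels not exceeding $x$ is $\sum_l(x-H_l+M)_+$. This function is convex, vanishes at $0$, and is less than $M$ at $\alpha_M-1$. If $\alpha_k<\alpha_M$, it follows that $k\le M\alpha_k/(\alpha_M-1)$. So $\alpha_M/\alpha_k\le2M/k$ for all $k$, and (5) follows from $M!\ge(M/e)^M$.

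(i) Replace $\Sigma$ by $\Sigma+ww^T$, where $w=\Sigma^{1/2}\zeta$. With $b=(I-S)^{1/2}\zeta$, the likelihood is multiplied by

$$\mathcal R(b)=(1+|b|^2)^{-N/2}\exp\frac{b^TYb}{2(1+|b|^2)}.$$

We have $\det(\Sigma+ww^T)^{-1/2}dw=(1+|\zeta|^2)^{-1/2}d\zeta$. Taking $\Sigma+ww^T$ as the integration variable, Lemma 1(iii) gives the exact identity

$$\Big\langle\int\mathcal R\big((I-S)^{1/2}\zeta\big)\frac{d\zeta}{\sqrt{1+|\zeta|^2}}\Big\rangle=\beta(0)\le C^M\prod_k\alpha_k^{-1/2}.\tag{6}$$

Let $b_0$ be a unit top eigenvector of $Y$, and put $\zeta_0=(I-S)^{-1/2}b_0$, so that $|\zeta_0|\ge1$. Restrict the integral to the cylinder

$$\zeta=(1+s)\zeta_0+z,\qquad0\le s\le\delta/2,\quad z\perp\zeta_0,\quad|z|\le\delta/2 .$$

On it $1+|\zeta|^2\le4|\zeta_0|^2$. So its weighted measure is at least $(\delta/4)(\delta/\sqrt M)^{M-1}$, however large $\zeta_0$ is. Also $|b-b_0|\le\delta$ there, and hence

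$$\log\mathcal R(b)\ge(1-4\delta)\rho/4-\tfrac N2(\log2+2\delta).$$

Together with (5) and (6), this proves (i).

(ii) The proof of (i) applies to the function $m'$ of Lemma 2, and (5) still bounds the product that occurs. Since $\|SX\|^2\le\rho$, equation (4) and Jensen's inequality give the bound for $m'$. The gradient of $\log m$ is a weighted average of rotated gradients of $\log m'$. (**End of Proof**: Lemma 3).

The next two theorems are the main result. Their constants depend only on $\varepsilon$.

**Theorem 3** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, if*

$$N\ge C_\varepsilon M\quad\text{and}\quad(1-\log2)N\ge(1+\varepsilon)M\log D,$$

*then $\lambda(\Theta)\le MN$ for all $\Theta$. The inequality is strict if $\kappa<MN$.*

**Proof of Theorem 3.** If $\alpha_1>M$, all hidden layers have at least $2M$ units, and Theorem 2 applies. So assume $\alpha_1\le M$, which implies $\alpha_M\le2M-1$. We take $C_\varepsilon\ge10$, so that Lemma 3(i) applies.

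Put $\eta=(1-\log2)\varepsilon/(6+6\varepsilon)$ and $\delta=\eta/4$. For large $C_\varepsilon$ the lemma gives $\langle e^{(1-\eta)\rho/4}\rangle\le e^{(1-4\eta)N/2}$. Hence

$$\big\langle\mathbf 1\{\rho>2(1-\eta)N+s\}\big\rangle\le e^{-\eta N-s/8}\qquad(s\ge0).\tag{7}$$

We show that the integrand of (3) is negative for every $X$ of rank $M$. By a rotation, assume $T=\operatorname{diag}(t_1,\dots,t_M)$. By (4), the integrand is at most $\sum_ir_i$, where

$$r_i=2\langle(STS-NS)_{ii}\rangle-t_i\langle S_{ii}\rangle^2 .$$

Fix $i$ and write $t=t_i$. Let $\Omega=T^{1/2}ST^{1/2}$, whose norm is $\rho$. Put

$$\omega=\langle\Omega_{ii}\rangle,\qquad v=\big\langle\big((\Omega-NI)^2\big)_{ii}\big\rangle .$$

Since $(STS)_{ii}=(\Omega^2)_{ii}/t$, we have

$$t\,r_i=2v-N^2-(\omega-N)^2.\tag{8}$$

*Integration by parts.* We use an identity of Stein–Haff type [7]. Let $K=2\Sigma\nabla\log\psi+(M+1)I$. It is symmetric and commutes with $\Sigma$. By Lemma 1(ii), its eigenvalues lie in $(0,3M)$.

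Let $\partial_j$ be the derivative along $\dot\Sigma=e_je_i^T\Sigma+\Sigma e_ie_j^T$. This flow preserves the measure $(\det\Sigma)^{-(M+1)/2}d\Sigma$. Therefore, for a vector function $f(\Sigma)$,

$$\big\langle e_i^T\{(I-S)(TS-NI)+K\}f\big\rangle=-\Big\langle\sum_j\partial_jf_j\Big\rangle .\tag{9}$$

We use three choices of $f$. For fixed $X$, all their terms are $O(\det(I+\Sigma))$. They are therefore integrable, by Lemma 2(i) with $N-2$ in place of $N$.

*Small $t$.* The choice $f=e_i$ gives $\langle(STS-NS)_{ii}\rangle=\omega-N+\langle K_{ii}\rangle$. Thus

$$r_i<2\omega-\omega^2/t-2N+6M\le t-2N+6M,$$

and $r_i<0$ whenever $t\le2N-6M$.

*Large $t$.* Now suppose $t>2N-6M$. For large $C_\varepsilon$ this implies $t\ge(2-\eta)N$.

Take $f=(I+\Sigma)e_i$. Then $\sum_j\partial_jf_j=(M+1)\Sigma_{ii}$, and (9) becomes

$$(N-M-1)\langle\Sigma_{ii}\rangle=t\langle1-S_{ii}\rangle+\langle(KS^{-1})_{ii}\rangle .$$

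It follows that $(N-4M-1)\langle(S^{-1})_{ii}\rangle\le t+N$, and hence

$$\langle(S^{-1})_{ii}\rangle\le4t/N.\tag{10}$$

Next take $f=(TS-NI)e_i$. From $\partial_jS=-Se_je_i^T(I-S)-(I-S)e_ie_j^TS$ we get

$$-\sum_j\partial_jf_j=(1-S_{ii})\operatorname{tr}\Omega+\Omega_{ii}-(STS)_{ii}\le(M+1)\rho .$$

Since $K$ commutes with $S$ and $S_{ii}\le\rho/t$,

$$|e_i^TKf|=|e_i^TS^{-1/2}K(Y-NI)S^{1/2}e_i|\le3M(\rho+N)\sqrt{\rho\,(S^{-1})_{ii}/t}.$$

By (7), (10) and the Cauchy–Schwarz inequality, both of these upper bounds have average at most $CMN$. The remaining term in (9) is $e_i^T(I-S)(TS-NI)^2e_i$. Expressing it through $\Omega$ gives

$$\big\langle e_i^T(I-\Omega/t)(\Omega-NI)^2e_i\big\rangle\le CMN .$$

On the event $\rho\le2(1-\eta)N$ we have $I-\Omega/t\succeq(\eta/2)I$. By (7), the complementary event contributes at most $CN^2e^{-\eta N}$ in absolute value, both to this average and to $v$. Therefore $v\le C_\eta MN$. This is less than $N^2/2$ for large $C_\varepsilon$, and (8) gives $r_i<0$. (**End of Proof**: Theorem 3).

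**Theorem 4** *For every $\varepsilon\in(0,1)$ there are constants $C_\varepsilon,c_\varepsilon>0$ such that, if*

$$D\ge C_\varepsilon\quad\text{and}\quad(1-\log2)N\le(1-\varepsilon)M\log D,$$

*then $\lambda(\Theta)\ge MN+c_\varepsilon M^2(\log D)/D$ for some $\Theta$.*

**Proof of Theorem 4.** Put

$$j=\alpha_M=M/D,\qquad\Lambda=M\log D,\qquad q=N-M+j,\qquad\delta=(\varepsilon/16)^2 .$$

Then $N\le4\Lambda$. All limits below are as $D\to\infty$, uniformly over the networks satisfying the hypothesis. We construct a random $\Theta$ with $M-j$ strong directions and $j$ moderate ones, and show that the posterior erases almost all of the moderate ones.

*Step 1: an auxiliary law.* Let $w$ be an $M\times j$ matrix with density proportional to $\psi(I-ww^T)$ on $ww^T\prec I$. Let $\mathbb Q$ be the law of $\sigma=I_j-w^Tw$. It is orthogonally invariant, and the eigenvalues $\tau=(\tau_1,\dots,\tau_j)$ of $\sigma$ have density proportional to

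$$\prod_{a<b}|\tau_a-\tau_b|\ \prod_a(1-\tau_a)^{(M-j-1)/2}\ \psi(\tau,\mathbf 1).\tag{11}$$

Here we write $\psi$ as a function of the eigenvalues.

Integrate the columns of $w$ one at a time by Lemma 1(iii), starting from the last. For integers $\gamma\ge1$ and $1\le i\le j$ this gives

$$E_{\mathbb Q}({\det}_i\sigma)^\gamma=\prod_{a=1}^i\frac{\beta(j-a+2\gamma)}{\beta(j-a)}\le\Big(\frac j{j+\gamma}\Big)^{iM/2}.\tag{12}$$

The inequality follows from $\prod_{s=0}^{\gamma-1}\frac{b+s}{b+s+1/2}\le\sqrt{b/(b+\gamma)}$, applied with $b=(\alpha_k+j-a)/2\le j$.

Let $\mathcal I$ be the number of the $\tau_a$ that exceed $D^{-9}$. If $\mathcal I\ge i$, the sum of the principal $i\times i$ minors of $\sigma$ is at least $D^{-9i}$. There are at most $2^j$ such minors, all with the same law. The inequalities of Minkowski and Markov, with $\gamma=\lceil M/\log D\rceil$, give

$$\mathbb Q(\mathcal I\ge i)\le(2^jD^{9i})^\gamma(j/\gamma)^{iM/2}\le\exp\big(-i\Lambda/2+o(j\Lambda)\big).\tag{13}$$

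A $1/4$-net of the unit sphere of $R^j$ with at most $9^j$ points, together with (12) for $i=1$ and $\gamma=j$, also gives

$$\mathbb Q(\mathcal I\ge1)\le\big(18\,D^9\,2^{-D/2}\big)^j\to0.\tag{14}$$

*Step 2: comparison with the prior.* For $s\in[1/2,2]^{M-j}$ and $\tau\in(0,1/4]^j$ we claim that

$$\psi(\tau,s)=e^{O(jM)}\,\psi(\mathbf 1,s)\,\psi(\tau,\mathbf 1).\tag{15}$$

Apply Lemma 1(i) with $B^2=\operatorname{diag}(\mathbf 1,s)$ and $A=\operatorname{diag}(\tau,\mathbf 1)$. For every $O$, the $j$ smallest eigenvalues of $BOAO^TB$ are within a factor $2$ of the $\tau_a$. This matrix is $B^2$ minus a positive semidefinite matrix of rank $j$. For $k\le M-j$, its $k$-th largest eigenvalue therefore lies between the $(k+j)$-th and the $k$-th largest eigenvalues of $B^2$. The $k$-th largest entry of $s$ lies in the same interval.

By telescoping, the logarithms of the eigenvalues of $BOAO^TB$ differ from those of $(\tau,s)$ by $O(j)$ in total. The exponents defining $\psi$ are at most $M$ in absolute value, so Lemma 1(ii) proves (15).

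Put $R=D^4\sqrt\Lambda$. Write the squared singular values of $U$ as $R^2(\tau,s)$, where $\tau$ holds the $j$ smallest. Under $\pi$, the density of $\tau$ given $s$ is proportional to

$$\prod_{a<b}|\tau_a-\tau_b|\ \prod_{a,l}(s_l-\tau_a)\ \psi(\tau,s).$$

In the range of (15), this equals the density (11) times a function of $s$, up to a factor $e^{O(jM)}=e^{o(j\Lambda)}$.

*Step 3: the true matrix.* Split the rows into groups of sizes $(j,M-j)$ and the columns into groups of sizes $(q,M-j)$. A subscript $11$ denotes the upper left block. Let $E_0$ have $I_{M-j}$ as its lower right block and zeros elsewhere.

Let $\Theta$ have independent Gaussian entries. In the upper left block the mean is $\sqrt{\delta\Lambda}\,(I_j,0)$ and the variance is $1$. Elsewhere the mean is that of $RE_0$ and the variance is $D^2$. Let $X=\Theta+g$, and draw $U$ from the posterior under $\pi$ given $X$.

For unit vectors $u,v$ and $h>0$, Lemma 3(ii) gives

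$$E\big[e^{hu^T(U-X)v}\,\big|\,X\big]=e^{h^2/2}\,\frac{m(X+huv^T)}{m(X)}\le e^{h^2/2+Ch\sqrt\Lambda}.$$

Using $1/4$-nets for $u$ and $v$, we obtain

$$\Pr\big(\|U-X\|>C\sqrt\Lambda+2h\,\big|\,X\big)\le e^{-h^2/2}.\tag{16}$$

The norm of a standard Gaussian $a\times b$ matrix exceeds $\sqrt a+\sqrt b+h$ with probability at most $e^{-h^2/2}$. So, with probability tending to one,

$$\|X-RE_0\|+\|U-RE_0\|\le CD\sqrt\Lambda,\qquad\|X_{11}\|\le\sqrt{2N}+\sqrt{\delta\Lambda}+o(\sqrt\Lambda).$$

Let $P$ and $Q$ project onto the orthogonal complements of the top $M-j$ left and right singular vectors of $U$. Let $P_0$ and $Q_0$ be the same projections for $E_0$. On the event above, Wedin's perturbation bound [17] gives $\|P-P_0\|+\|Q-Q_0\|=O(D^{-3})$. Since $PE_0Q=(P-P_0)E_0(Q-Q_0)$, it follows that

$$\|PXQ-P_0XQ_0\|+\|PUQ-P_0UQ_0\|=O(D^{-2}\sqrt\Lambda).\tag{17}$$

Hence, with probability tending to one, $\max_a\tau_a\le1/4$ and

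$$s\in[1/2,2]^{M-j},\qquad\|PXQ\|^2\le t_0:=2N+8\sqrt\delta\,\Lambda.\tag{18}$$

*Step 4: the moderate directions are erased.* Condition on $X$, on the top $M-j$ singular values and singular vectors of $U$, and on its remaining left singular vectors $u_1,\dots,u_j$. These determine whether (18) holds. Suppose that it does.

Under the prior, the remaining right singular vectors $v_1,\dots,v_j$ form a uniform orthonormal frame in the range of $Q$, independent of $\tau$. The likelihood is proportional to

$$\prod_{a=1}^j\exp\big(R\sqrt{\tau_a}\,x_a-R^2\tau_a/2\big),\qquad x_a=u_a^TPXQv_a .$$

A factor with $\tau_a\le D^{-9}$ equals $e^{o(\Lambda)}$. Any other factor is at most $e^{x_a^2/2}$.

Given any subset of the other vectors of the frame, $v_a$ is uniform on the unit sphere of a subspace of dimension $d$, where $N-M+1\le d\le N$. Let $\xi$ be one coordinate of such a vector, and put $d'=(d-3)_+$. The beta law of $\xi^2$ gives $E(1-\xi^2)^{-d'/2}\le\sqrt N$. We also have the elementary inequality

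$$2x\le1-\log2-\log(1-x)\qquad(0\le x<1).$$

So the conditional mean of $e^{x_a^2/2}$ is at most

$$Ee^{t_0\xi^2/2}\le\sqrt N\exp\frac{(t_0-2d')_++(1-\log2)d'}2\le\exp\Big(\big(1-\tfrac\varepsilon2\big)\frac\Lambda2+o(\Lambda)\Big).$$

Now compare the posterior mass of $\{\mathcal I=i,\ \max\tau_a\le1/4\}$ with that of $\{\mathcal I=0\}$. By (13), (14), Step 2 and the last bound, their ratio is at most $\exp(-\varepsilon i\Lambda/4+o(j\Lambda))$. Summing over $i$ above any fixed fraction of $j$ shows that $\mathcal I/j\to0$ in probability.

We have $|PUQ|^2\le j\Lambda/D+\mathcal I\,\|PUQ\|^2$. By (16) and (18), $\|PUQ\|^2=O(\Lambda)$ with probability tending to one. The differences in (17) have rank at most $2j$. Therefore $|U_{11}|^2/(j\Lambda)\to0$ in probability. This ratio is bounded by $(\|X_{11}\|+\|U-X\|)^2/\Lambda$, which is uniformly integrable. Consequently

$$E|\hat U_{11}|^2\le E|U_{11}|^2=o(j\Lambda).$$

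*Step 5: the average error.* Since $E|\Theta_{11}|^2=j(q+\delta\Lambda)$, the upper left block contributes at least $jq+(\delta-o(1))j\Lambda$ to $E\lambda(\Theta)$. Every other entry contributes at least its Bayes risk under the law of $\Theta$, which is $D^2/(1+D^2)\ge1-D^{-2}$. As $MN/D^2=o(j\Lambda)$,

$$E\lambda(\Theta)\ge MN+(\delta-o(1))\,j\Lambda .$$

Since $j\Lambda=M^2(\log D)/D$, the theorem follows with $c_\varepsilon=\delta/2$. (**End of Proof**: Theorem 4).

Combining Theorems 3 and 4 with the bounds on $D$ in Section 2 gives the threshold.

**Corollary** *Let $N_c(M,L)$ be the smallest integer $N_0\ge M$ such that $\sup_\Theta\lambda(\Theta)\le MN$ for every network of Section 2 with $M$ outputs, depth $L$ and $N\ge N_0$ inputs. As $\min(L,M)\to\infty$,*

$$N_c(M,L)=(1+o(1))\,\frac{M\log\min(L,M)}{1-\log2}.$$

*For fixed $\varepsilon>0$ and large $\min(L,M)$, the network whose hidden layers all have $M$ units violates the bound for every $N$ with $M\le N\le(1-\varepsilon)N_c(M,L)$.*

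The effect of depth already appears in small networks, as the following expansion shows.

**Theorem 5** *Let $U_0=(I_M,0)$ and $c_k=N+1-\alpha_k-k$. As $a\to\infty$,*

$$\lambda(aU_0)=MN+\frac1{a^2}\Big\{2\sum_kc_k(c_k-N+2k)-\frac1M\Big(\sum_kc_k\Big)^2\Big\}+o\Big(\frac1{a^2}\Big).$$

**Proof of Theorem 5.** The function $\pi$ is homogeneous, locally integrable, and smooth near $U_0$. As a function of $V$, $m(aV)$ is proportional to $E_g\pi(V+g/a)$. This converges to $\pi(V)$ near $U_0$, together with its derivatives. The integrand of (3) grows at most polynomially, and $\pi(U_0)=1$. So the coefficient of $a^{-2}$ is $2\Delta\pi(U_0)-|\nabla\pi(U_0)|^2$.

At $U_0$, the function $\frac12\log d_k(UU^T)$ has gradient $e_ke_k^T$ and Laplacian $N-2k$. By (1) and rotation invariance, $\Delta\pi(U_0)=\sum_kc_k(c_k-N+2k)$. By symmetry and Euler's identity, $\nabla\pi(U_0)=-M^{-1}(\sum_kc_k)U_0$. (**End of Proof**: Theorem 5).

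For $M=\alpha_1=1$ the coefficient is $-(N-1)(N-3)$, in agreement with [16].

As another example, take $M=6$, $N=7$ and hidden layers of $7$ units, so that $MN=42$. With one hidden layer, $\lambda(0)=33$, and Theorem 2 gives $\lambda(\Theta)<42$ for all $\Theta$. With five or more hidden layers, $\lambda(0)$ falls to $27$, but $\lambda(aU_0)=42+\frac5{2a^2}+o(a^{-2})$.

## 4 Discussion

We comment on the constant, on the learning coefficient, and on the scope of the results.

The constant $1-\log2$ has a simple interpretation. When most directions are clearly present, a deep network gives prior odds of about $D^{M/2}$ to the absence of a remaining direction. Erasing that direction costs more than estimating it once its squared strength exceeds $N$, which corresponds to an observed squared singular value of $2N$. At that value the likelihood ratio in favor of the direction is about $e^{N(1-\log2)/2}$. The threshold is the point at which these two numbers agree.

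Adding a layer adds levels, so it can only decrease $\kappa$ and only increase $D$. The structure that lowers the error on the singularity thus also raises the threshold for being safe near it. A comparison of architectures by their learning coefficients alone does not detect this cost.

The results concern the scaling $\Theta/\sqrt n$ around the zero function, with isotropic Gaussian priors and inputs. Hidden layers narrower than $M$ and nonlinear activations are not treated. The constants $C_\varepsilon$ are not optimized, so the threshold is sharp as $D\to\infty$ but does not give the exact critical dimension of a given small network.

## 5 Conclusion

For Gaussian linear networks without a bottleneck, we obtained the Bayes generalization error near the zero function for all depths and widths. When the effective depth $D$ is large, the singularities are harmless for every true matrix on this scale if the number of inputs exceeds about $M\log D/(1-\log2)$. With fewer inputs, they are harmful for some true matrices.
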